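# On the optimal discretization order for continuous-time policy evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the value function of a diffusion can be computed from its transitions at step size $\eta$. When the coefficients have $2n-2$ bounded derivatives and the reward has $2n$, Mou and Zhu obtained an $O(\eta^n)$ error from a high-order Bellman equation. Under the same assumption, we show that the best possible error is $\Theta(\eta^{2n-1})$, and that their approach cannot attain it for $n\ge3$. Their scheme, run with two more nodes, has error $\Theta(\eta^{n+1})$. In dimension at least two, the minimax error over all rules based on the expected sampled rewards is $\Theta\big((\eta/\log\log(1/\eta))^{n+1}\big)$. The upper bounds rest on a time-regularity estimate that requires neither ellipticity nor hypo-ellipticity.

## 1 Introduction

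Reinforcement learning (RL) is often applied to systems that evolve continuously but are recorded on a time grid. Sampling creates a bias that more data cannot remove. It is therefore useful to know how much of this bias is due to the grid, and how much to the algorithm.

Consider a diffusion on $\mathbb R^d$ and its value function,
$$dX_t=b(X_t)\,dt+\Lambda(X_t)^{1/2}dB_t,\qquad f^*(x)=\int_0^\infty e^{-\beta t}\,\mathbb E_x[r(X_t)]\,dt .$$
The discount rate $\beta>0$ is known, the coefficients $(b,\Lambda)$ are unknown, and the process is observed at multiples of $\eta$.

Mou and Zhu [MZ24] interpolate the sampled rewards in time. This gives a Bellman equation that standard RL algorithms can solve without estimating $(b,\Lambda)$. Their Theorem 1 bounds its error by $O(\eta^n)$ under a smoothness assumption called Lip$(n)$. They give no lower bound, which leaves the following question.

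> What is the best order available under Lip$(n)$, and how much of it is lost by working with the rewards alone?

We answer both parts with matching bounds.

- Among all methods with access to the reward and the $\eta$-step transition kernel, the optimal order is exactly $2n-1$ (Theorem 1).
- The Bellman equation of [MZ24], with any fixed number $m\ge n+2$ of nodes, has order exactly $n+1$ (Theorem 2).
- For $n\ge3$ and $d\ge2$, arbitrary nonlinear processing of the whole sequence of expected rewards gains only a factor $(\log\log(1/\eta))^{n+1}$ over that scheme. This gain is attained (Theorem 3).

Thus the scheme of [MZ24] is better than its published guarantee and nearly optimal in its class, but the class loses $n-2$ orders of accuracy.

Section 2 defines the two minimax problems, and Sections 3 and 4 state their solutions. Section 5 contains the proofs, and Section 6 discusses what remains open.

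**Notation.** We write $\|u\|_k=\max_{|\alpha|\le k}\|\partial^\alpha u\|_{L^\infty}$, taken entrywise for vectors and matrices. Positive constants $c,C$ may change between lines. They depend only on the fixed parameters of the statement at hand, such as $(n,d,L,\beta,m)$. The relation $\asymp$ means two-sided bounds with such constants. All statements involving $\eta$ hold for $\eta$ below a threshold that depends on the same parameters.

### 1.1 Related work

**High-order policy evaluation:** The closest work is [MZ24], whose statistical analysis is continued in [Mou25]. Zhu [Zhu24] instead builds surrogate coefficients from finite differences of conditional moments at time zero. Zheng et al. [ZZW+26] treat time-inhomogeneous elliptic diffusions in this way, and obtain order $i$ from $2i+2$ spatial derivatives. Such analyses use Taylor expansion in time, where each order costs two spatial derivatives. Sharper quadrature bounds are available when the transition density is regular in time [GK14], but Lip$(n)$ does not even guarantee a density.

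**Aliasing and model-free learning:** Distinct continuous-time models can have the same sampled law [Phi73, HS83], a difficulty also noted in [Zhu24]. The lower bound in Theorem 1 is an instance of this classical aliasing effect, and the upper bound shows that no diffusion in the class aliases more severely. Our estimator uses the commutation of the generator with the transition operator, which Hansen and Scheinkman [HS95] used for inference. Sun et al. [SJK+19] separated model-based from model-free RL in sample complexity. Section 4.3 adapts their notion of access through features.

**Analytic tools:** Comparison with one Euler step was used by Fournier and Printems [FP10] to prove existence of densities. We use it to prove regularity in time, together with the doubling identity behind Marchaud's inequality [DL93, Chapter 2]. Blaschke products are a standard tool in optimal quadrature of analytic functions [Boj74].

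## 2 Problem setup

Let $P_tu(x)=\mathbb E_x[u(X_t)]$, with generator $\mathcal A=b\cdot\nabla+\frac12\mathrm{Tr}(\Lambda\nabla^2)$, and put $g_x(t)=P_tr(x)$. Fix $n\ge2$. We use the assumption of [MZ24] with a common bound $L\ge2$.

> **(Lip$(n)$)** The functions $b,\Lambda$ are $C^{2n-2}$, the reward $r$ is $C^{2n}$, and $\|b\|_{2n-2},\ \|\Lambda\|_{2n-2},\ \|r\|_{2n}\le L$.

The matrix $\Lambda(x)$ is only required to be positive semi-definite. We study two minimax errors:
$$\mathfrak M_n(\eta)=\inf_{\widehat f}\ \sup_{\mathrm{Lip}(n)}\ \sup_x\big|\widehat f[P_\eta,r](x)-f^*(x)\big|,$$
$$\mathfrak M^{\rm rew}_n(\eta)=\inf_{\Gamma}\ \sup_{\mathrm{Lip}(n)}\ \sup_x\big|\Gamma\big(g_x(0),g_x(\eta),g_x(2\eta),\dots\big)-f^*(x)\big|.$$
The infima run over all maps, which may depend on $(\eta,n,d,L,\beta)$. We call a map $\Gamma$ a *reward-based rule*. Clearly $\mathfrak M_n\le\mathfrak M_n^{\rm rew}$.

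We recall two constructions from [MZ24]. Divide $[0,\infty)$ into blocks of length $(m-1)\eta$. On each block, let $\Pi_mg$ be the polynomial of degree less than $m$ that interpolates $g$ at the $m$ grid points. The high-order Bellman equation is
$$f(x)=\int_0^{(m-1)\eta}e^{-\beta t}\,\Pi_mg_x(t)\,dt+e^{-\beta(m-1)\eta}P_{(m-1)\eta}f(x).$$
Iterating it shows that its bounded solution is
$$f^{(m)}_{\rm Bel}(x)=\int_0^\infty e^{-\beta t}\,\Pi_mg_x(t)\,dt. \tag{1}$$
The high-order generator is $\mathcal A^{(m)}=\eta^{-1}\sum_{j=0}^ma_jP_{j\eta}$, where $\sum_ja_jp(j)=p'(0)$ for every polynomial $p$ of degree at most $m$.

**Example 1 (Reward-based rules).** By (1), $f^{(m)}_{\rm Bel}$ is reward-based, even if $m$ depends on $\eta$. So are the solutions of $(\beta-\mathcal A^{(m)})f=r$ for $m=1,2$, by the series representation in [MZ24]. Further examples are tabular TD$(\lambda)$ fixed points, expected Monte Carlo returns with arbitrary weights, and nonlinear extrapolations of these quantities. Methods that use state increments, such as [Zhu24], are covered only by $\mathfrak M_n$. ♣

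## 3 Optimal discretization error given the transition kernel

### 3.1 Time regularity without ellipticity

Taylor expansion converts $s$ spatial derivatives into $s/2$ time derivatives. The next result shows that this loss is confined to times near zero. Write $\Delta_\tau=I-P_\tau$.

**Proposition 1.** *Let $s\ge2$ be an integer, and let $b,\Lambda,u$ be $C^s$ with $\|b\|_s,\|\Lambda\|_s\le L$. For all $t\ge0$ and $0<\tau\le1$,*
$$\|\Delta_\tau^{s+1}P_tu\|_0\le C\|u\|_s\Big\{\tau^s+\tau\,(1+t/\tau)^{-(s-1/2)}\Big\}.$$

The proof is in Section 5.1.

For $t$ bounded away from zero, the bound is $O(\tau^s)$, as it would be for a deterministic flow. No spatial smoothing is involved.

### 3.2 An estimator and a matching lower bound

Proposition 1 suggests taking finite differences at a positive time. Put $s=2n-2$, and consider the test functions $\phi_v(x)=e^{iv\cdot x}$ for $v\in V=\{e_j\}_j\cup\{e_j+e_k\}_{j<k}$. Let $t_*=\eta\lfloor t_0/\eta\rfloor$, where $t_0>0$ is a small constant depending on $(d,L)$. The estimator has three steps.

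1. For almost every $x$, choose a real vector $\widetilde b(x)$ and a real symmetric matrix $\widetilde\Lambda(x)$ that solve, in the least-squares sense,
$$\widetilde b\cdot\nabla P_{t_*}\phi_v+\tfrac12\mathrm{Tr}\big(\widetilde\Lambda\,\nabla^2P_{t_*}\phi_v\big)=\mathcal A^{(s+1)}P_{t_*}\phi_v,\qquad v\in V. \tag{2}$$
2. Project $\widetilde\Lambda$ onto the positive semi-definite cone, and mollify both coefficients at scale $\eta^s$. Call the result $(\widehat b,\widehat\Lambda)$, with semigroup $\widehat P_t$.
3. Let $\widehat f$ be the bounded solution of
$$\widehat f=\int_0^\eta e^{-\beta t}\widehat P_tr\,dt+e^{-\beta\eta}P_\eta\widehat f. \tag{3}$$

These steps use only $r$ and powers of $P_\eta$.

**Theorem 1.** *For every $n\ge2$ and $d\ge1$, we have $\mathfrak M_n(\eta)\asymp\eta^{2n-1}$. More precisely:*

*(a) Under Lip$(n)$,*
$$\|\widehat b-b\|_0+\|\widehat\Lambda-\Lambda\|_0\le C\eta^{2n-2},\qquad \sup_x|\widehat f(x)-f^*(x)|\le C\eta^{2n-1}.$$

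*(b) There are two instances satisfying Lip$(n)$ with the same $P_\eta$ and the same $r$, whose drifts differ by at least $c\eta^{2n-2}$ and whose value functions differ by at least $c\eta^{2n-1}$ in the supremum norm.*

The proof is in Section 5.2.

Equation (3) is an ordinary Bellman equation for the true sampled chain. The fitted model enters only through the reward collected within one step. For this reason, we need neither a large discount rate nor differentiability of $f^*$.

## 4 Limits of model-free discretization

### 4.1 The exact order of the high-order Bellman equation

**Theorem 2.** *For every $n\ge2$, $d\ge1$ and fixed $m\ge n+2$,*
$$\sup_{\mathrm{Lip}(n)}\|f^{(m)}_{\rm Bel}-f^*\|_0\asymp\eta^{n+1}.$$
*The lower bound holds already for standard Brownian motion.*

The proof is in Section 5.3.

Theorem 1 of [MZ24] needs Lip$(n+1)$ for this order. Theorem 2 saves two derivatives on each of $b$, $\Lambda$ and $r$.

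### 4.2 The minimax error of reward-based rules

One might hope to approach the order $2n-1$ with growing stencils or nonlinear extrapolation. The next theorem determines how much these can help.

**Theorem 3.** *For every $n\ge3$ and $d\ge2$,*
$$\mathfrak M_n^{\rm rew}(\eta)\asymp\Big(\frac{\eta}{\log\log(1/\eta)}\Big)^{n+1}.$$

The proof is in Section 5.4.

For $n=2$, Theorems 1 and 2 give $\mathfrak M_2^{\rm rew}\asymp\mathfrak M_2\asymp\eta^3$. The separation therefore begins exactly at $n=3$.

In the hard instance, the expected reward vanishes at every grid point, and almost all of the value is collected before time $\eta$. The upper bound is information-theoretic. Its purpose is to show that the lower bound is exact, and we do not propose it as an algorithm.

### 4.3 Function approximation from trajectory data

The least-squares estimators of [MZ24] also observe features of the state. With polynomially many observations, the exponent $n+1$ remains a barrier for any such estimator, even without approximation error.

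**Proposition 2.** *Fix $\kappa>0$, and let $\xi^2=2(\kappa+1)\eta^{-1}\log(1/\eta)$. On $\mathbb R$, consider $dX_t=\sqrt a\,dB_t$ for $a\in\{1,2\}$, with a common initial law, and set*
$$r(x)=\xi^{-2n}\cos\xi x,\qquad \psi(x)=(\cos\xi x,\sin\xi x).$$
*Both instances satisfy Lip$(n)$, and both value functions lie in the span of $\psi$. Any estimator of $f^*(0)$ based on $(\psi(X_{k\eta}),r(X_{k\eta}))_{0\le k\le\eta^{-\kappa}}$ has, in one of the two instances, error at least $c(\eta/\log(1/\eta))^{n+1}$ with probability at least $1/3$.*

The proof is in Section 5.5.

## 5 Proofs

We use three classical facts. In the first two, $s\ge2$ and $\|b\|_s,\|\Lambda\|_s\le L$, and the constants depend only on $(s,d,L)$.

- **(F1)** The matrix $\sigma=\Lambda^{1/2}$ is $C$-Lipschitz [SV79, Theorem 5.2.3].
- **(F2)** Oleinik's estimate: $\|P_tu\|_k\le Ce^{Ct}\|u\|_k$ for $0\le k\le s$ [SV79, Theorem 3.2.4].
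- **(F3)** Whitney's theorem: if all $k$-th order differences of a continuous function within a compact interval are bounded by $\delta$, then the function is uniformly within $C_k\delta$ of a polynomial of degree less than $k$ on that interval [Whi57].

Calculations with derivatives of $P_tu$ are justified by regularization. Mollify $b,\Lambda,u$ and add $\varepsilon I$ to $\Lambda$. Then $P_tu$ is smooth with bounded derivatives, and the constants in (F1) and (F2) are uniform in $\varepsilon$. As $\varepsilon\to0$, stability of Lipschitz SDEs gives uniform convergence of $P_tu$. The derivatives controlled by (F2) converge weak-$*$. The estimates below therefore pass to the limit, as does the identity $\mathcal AP_t\phi_v=P_t\mathcal A\phi_v$ almost everywhere.

### 5.1 Proof of Proposition 1

Define the frozen Gaussian operator $Q_tu(x)=\mathbb E[u(x+\sigma(x)B_t)]$.

**Lemma 1.** *For $0\le t\le2$,*
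$$\|P_tu-Q_tu\|_0\le Ct\|u\|_1. \tag{4}$$
*For $0<\tau\le t\le1$ and $0\le k<s$,*
$$\|\Delta_\tau P_tu\|_k\le d\,\frac\tau t\,\|u\|_k+Ct\|u\|_{k+1}. \tag{5}$$

We prove the lemma in Section 5.1.1, and first deduce the proposition.

Normalize $\|u\|_s=1$, and set $A_k(\tau,t)=\|\Delta_\tau^{s+1}P_tu\|_k$ for $0<\tau\le t\le1$. With $S=(I+P_\tau)/2$, we have $\Delta_{2\tau}=2S\Delta_\tau$ and $I-S=\Delta_\tau/2$. Hence
$$\Delta_\tau^{s+1}=2^{-s-1}\Delta_{2\tau}^{s+1}+\frac12\sum_{j=0}^{s}S^j\Delta_\tau^{s+2}.$$
Let $N\ge1$ be a constant to be chosen, and suppose $t\ge2N\tau$. Write
$$\Delta_\tau^{s+2}P_tu=\Delta_\tau P_{N\tau}\big(\Delta_\tau^{s+1}P_{t-N\tau}u\big).$$
Apply (5) to this expression and (F2) to the operators $S^j$. For $k<s$ we obtain
$$A_k(\tau,t)\le2^{-s-1}A_k(2\tau,t)+\frac{C_1}NA_k(\tau,t-N\tau)+C_1N\tau A_{k+1}(\tau,t-N\tau), \tag{6}$$
where $C_1$ does not depend on $N$.

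Introduce the weights
$$w_k(\tau,t)=\tau^{s-k}+(\tau/t)^{s-1/2}\quad(1\le k\le s),\qquad w_0=\tau w_1.$$
For $t\ge2N\tau$ they satisfy
$$w_k(2\tau,t)\le2^{s+1/2}w_k(\tau,t),\qquad w_k(\tau,t-N\tau)\le2^sw_k(\tau,t),\qquad \tau w_{k+1}\le w_k.$$
Fix $\tau_0>0$, and let $M_k$ be the supremum of $A_k/w_k$ over $\tau_0\le\tau\le t\le1$. By (F2), each $M_k$ is finite and $M_s\le C$.

In the region $t<2N\tau$ we have $A_k/w_k\le C_N$. For $k\ge1$ this follows from (F2), and for $k=0$ from $\|\Delta_\tau u\|_0\le C\tau$. Using (6) in the remaining region gives
$$M_k\le C_N+\big(2^{-1/2}+2^sC_1/N\big)M_k+2^sC_1NM_{k+1}.$$
Choose $N$ so that the coefficient of $M_k$ on the right is less than one. Downward induction on $k$ gives $M_0\le C$, uniformly in $\tau_0$. This proves the proposition for $\tau\le t\le1$.

For $t<\tau$, the bound $\|\Delta_\tau u\|_0\le C\tau$ suffices. For $t>1$, contractivity of $P_{t-1}$ gives the bound $A_0(\tau,1)\le C\tau^s$. ∎

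#### 5.1.1 Proof of Lemma 1

We have $\mathbb E_x|X_v-x|^2\le Cv$ for $v\le2$. By (F1) and Itô's isometry,
$$\mathbb E_x|X_t-x-\sigma(x)B_t|\le Ct+\Big(C\int_0^t\mathbb E_x|X_v-x|^2dv\Big)^{1/2}\le Ct.$$
This proves (4).

Next, write
$$Q_tu(x)=\int_{\mathbb R^d}u(x+\sigma(x)y)\,(2\pi t)^{-d/2}e^{-|y|^2/(2t)}\,dy. \tag{7}$$
Differentiating the density gives $|\partial_tQ_tu|\le d\|u\|_0/t$, whatever the rank of $\sigma(x)$. Together with (4) at times $t$ and $t+\tau$, this proves (5) for $k=0$.

For $|\alpha|\le k<s$, Duhamel's formula gives
$$\partial^\alpha P_tu-P_t\partial^\alpha u=\int_0^tP_{t-v}\,[\partial^\alpha,\mathcal A]\,P_vu\,dv.$$
The commutator has bounded coefficients and order at most $k+1\le s$. By (F2), the right side is bounded by $Ct\|u\|_{k+1}$ for $t\le2$. Use this at times $t$ and $t+\tau$, and apply the case $k=0$ to $\partial^\alpha u$. This yields (5). ∎

### 5.2 Proof of Theorem 1

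Recall that $s=2n-2$.

**The linear system is well conditioned.** For a real vector $a$ and a real symmetric matrix $G$, put $D=a\cdot\nabla+\frac12\mathrm{Tr}(G\nabla^2)$. Then
$$|D\phi_v(x)|=\big|i\,a\cdot v-\tfrac12v^\top Gv\big|.$$
These quantities vanish for all $v\in V$ only if $(a,G)=0$. Hence $\max_v|D\phi_v(x)|\ge c(|a|+|G|)$ for every $x$.

By (F2), $\|P_t\phi_v-\phi_v\|_2\le\int_0^t\|P_\tau\mathcal A\phi_v\|_2\,d\tau\le Ct$ for $t\le1$. For sufficiently small $t_0$, it follows that at almost every $x$, and for all $(a,G)$,
$$\max_{v\in V}|DP_{t_*}\phi_v(x)|\ge\tfrac c2(|a|+|G|). \tag{8}$$

**The true coefficients nearly solve it.** Fix $x$ and $v$, and let $\gamma(t)=P_t\phi_v(x)$. Then $\gamma'(t)=P_t\mathcal A\phi_v(x)$, and $\|\mathcal A\phi_v\|_s\le C$.

Since $t_*\ge t_0/2$, Proposition 1 bounds all $(s+1)$-th differences of $\gamma'$ within $J=[t_*,t_*+(s+1)\eta]$ by $C\eta^s$. Apply (F3) to the real and imaginary parts, and integrate from $t_*$. We get a polynomial $p$ of degree at most $s+1$ such that
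$$|\gamma'-p'|\le C\eta^s\quad\text{and}\quad|\gamma-p|\le C\eta^{s+1}\quad\text{on }J.$$
The difference formula defining $\mathcal A^{(s+1)}$ is exact on $p$. Therefore
$$\big|\mathcal A^{(s+1)}P_{t_*}\phi_v(x)-\gamma'(t_*)\big|\le C\eta^s.$$
For almost every $x$ we have $\gamma'(t_*)=\mathcal AP_{t_*}\phi_v(x)$. So the true coefficients have residual $O(\eta^s)$ in (2), and hence so does the least-squares solution. By (8),
$$|\widetilde b-b|+|\widetilde\Lambda-\Lambda|\le C\eta^s\quad\text{almost everywhere}.$$
Projection onto the cone does not increase the Frobenius error. Mollification adds $O(\eta^s)$, because $b$ and $\Lambda$ are Lipschitz. This proves the coefficient bound in (a). The fitted coefficients are smooth with bounded derivatives, so $\widehat P_t$ is well defined by (F1).

**The value error.** Apply Itô's formula to $P_{t-\tau}r(\widehat X_\tau)$, where $\widehat X$ is the fitted diffusion. Using (F2) for the true semigroup, we get for $t\le\eta$
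$$\|\widehat P_tr-P_tr\|_0\le C\eta^s\int_0^t\|P_{t-\tau}r\|_2\,d\tau\le C\eta^{s+1}.$$
The function $f^*$ solves (3) with $P_t$ in place of $\widehat P_t$. Subtracting the two equations gives
$$\sup_x|\widehat f(x)-f^*(x)|\le\frac{C\eta^{s+1}}{1-e^{-\beta\eta}}\int_0^\eta e^{-\beta t}dt=\frac C\beta\,\eta^{s+1}.$$
This completes (a).

**The lower bound.** It suffices to treat $d=1$, since further coordinates can be held constant. Take $\Lambda=0$, and define
$$\theta(y)=y+\varepsilon\big(1-\cos(2\pi y/\eta)\big),\qquad\varepsilon=c_0\eta^{s+1}.$$
Compare the drifts $b_0=1$ and $b_1=1/\theta'$. Since $\|\theta'-1\|_s\le Cc_0$, we have $\|b_1\|_s\le2$ for small $c_0$. Also $\|b_1-b_0\|_0\asymp\eta^s$.

The flow of $b_1$ satisfies $\theta(X_t)=\theta(x)+t$. Because $\theta(x+\eta)=\theta(x)+\eta$, both flows have $X_\eta=x+\eta$. They therefore have the same $P_\eta$.

Take $r=c_1\tanh$, with $c_1>0$ small enough that $\|r\|_{2n}\le L$. A change of variables and integration by parts give
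$$f_0^*(0)-f_1^*(0)=\frac1\beta\int_0^\infty\big(e^{-\beta y}-e^{-\beta\theta(y)}\big)r'(y)\,dy.$$
The integrand is nonnegative. Restricting to $[0,1]$ bounds the difference below by $c\varepsilon\int_0^1(1-\cos(2\pi y/\eta))\,dy\ge c'\varepsilon$. This proves (b). Any method errs by at least half this gap on one of the two instances. ∎

### 5.3 Proof of Theorem 2

The upper bound follows from a pointwise interpolation estimate, proved in Section 5.3.1.

**Lemma 2.** *Assume Lip$(n)$, and let $1\le j\le n-1$ and $m\ge n+j+1$. For all $x$ and $t\ge0$,*
$$|g_x(t)-\Pi_mg_x(t)|\le C\Big\{\eta^{n+j}+\eta^{n-j+1}(1+t/\eta)^{-(2j-1/2)}\Big\}.$$

Taking $j=1$ and using (1), we obtain
$$\|f_{\rm Bel}^{(m)}-f^*\|_0\le C\int_0^\infty e^{-\beta t}\big\{\eta^{n+1}+\eta^n(1+t/\eta)^{-3/2}\big\}\,dt\le C\eta^{n+1}.$$

For the lower bound, take standard Brownian motion and $r(x)=c\eta^n\cos(x_1\sqrt{2\lambda/\eta})$ with $\lambda\in[1,2]$. This satisfies Lip$(n)$ for small $c$, and $g_0(t)=c\eta^ne^{-\lambda t/\eta}$. Summing the geometric series in (1) shows that, as $\eta\to0$,
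$$\frac{f^*(0)}{c\eta^{n+1}}\to\frac1\lambda,\qquad \frac{f^{(m)}_{\rm Bel}(0)}{c\eta^{n+1}}\to\frac{\sum_{i=0}^{m-1}\omega_ie^{-i\lambda}}{1-e^{-(m-1)\lambda}},$$
where the $\omega_i$ are the Newton–Cotes weights. The second limit is meromorphic and $2\pi i$-periodic in $\lambda$, so it cannot equal $1/\lambda$ throughout $[1,2]$. Fixing a $\lambda$ at which the limits differ finishes the proof. ∎

#### 5.3.1 Proof of Lemma 2

Put $u=\mathcal A^{n-j}r$. Under Lip$(n)$, this function is $C^{2j}$ with $\|u\|_{2j}\le C$. Repeated use of Dynkin's formula gives
$$\Delta_\tau^{n-j}r=(-1)^{n-j}\int_{[0,\tau]^{n-j}}P_{v_1+\dots+v_{n-j}}u\,dv.$$
By Proposition 1 with $s=2j$,
$$\|\Delta_\tau^{n+j+1}P_tr\|_0\le\tau^{n-j}\|\Delta_\tau^{2j+1}P_tu\|_0\le C\big\{\tau^{n+j}+\tau^{n-j+1}(1+t/\tau)^{-(2j-1/2)}\big\}.$$
The right side increases in $\tau$ and decreases in $t$.

Consider a block with left endpoint $t'$. By (F3), on this block $g_x$ is within
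$$C\big\{\eta^{n+j}+\eta^{n-j+1}(1+t'/\eta)^{-(2j-1/2)}\big\}$$
of a polynomial of degree at most $n+j\le m-1$. The operator $\Pi_m$ reproduces this polynomial, and its norm on a block depends only on $m$. Finally, $1+t/\eta\le m(1+t'/\eta)$ on the block. ∎

### 5.4 Proof of Theorem 3

Set
$$K=\Big\lfloor\tfrac1{10}\log(1/\eta)\Big\rfloor,\qquad \ell=\log K\asymp\log\log(1/\eta),\qquad W(z)=\prod_{k=1}^K\frac{k-z}{k+z}.$$
The Blaschke product $W$ satisfies $|W|\le1$ on $\{\mathrm{Re}\,z\ge0\}$. For large $K$, it also satisfies
$$|W(z)|\ge e^{-6\ell\,\mathrm{Re}\,z}\quad(0\le\mathrm{Re}\,z\le\tfrac12),\qquad |W(t)|\le e^{-\ell t/2}\quad(0\le t\le\sqrt K). \tag{9}$$
For the first bound, put $x=\mathrm{Re}\,z$. The $k$-th factor has modulus at least $(k-x)/(k+x)\ge e^{-3x/k}$, and $\sum_{k\le K}1/k\le2\ell$. For the second, each factor with $k\ge\sqrt K$ is at most $e^{-2t/k}$, and $\sum_{\sqrt K\le k\le K}1/k\ge\ell/4$.

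#### 5.4.1 Proof of the lower bound

Take $X_t=x+(t,B_t,0,\dots,0)$, with $B$ a scalar Brownian motion. We construct a reward satisfying Lip$(n)$ such that
$$g_0(k\eta)=0\quad\text{for all }k\ge0,\qquad f^*(0)\ge c(\eta/\ell)^{n+1}. \tag{10}$$
A reward-based rule gives the same answer at $x=0$ for $r$ and $-r$, so (10) suffices.

**A time profile.** Define
$$F(z)=\frac{\ell z}{(1+\ell z)^2}\,e^{-\ell z}\,W(z).$$
The function $e^{\ell z}F(z)$ is rational with real coefficients, vanishes at infinity, and has only negative poles. Partial fractions therefore give
$$F(z)=\int_\ell^\infty e^{-\lambda z}\mu(\lambda)\,d\lambda\qquad(\mathrm{Re}\,z\ge0)$$
for a real, exponentially decaying function $\mu$.

We bound its $n$-th moment. On the imaginary axis, $W(iy)=\exp(-2i\sum_{k\le K}\arctan(y/k))$. The $j$-th derivative of the phase is at most $C_j\sum_{k\le K}k^{-j}\le C_j'\ell$ in absolute value, so $|\partial_y^jW(iy)|\le C_j''\ell^j$. Leibniz's rule then gives
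$$|\partial_y^{n+1}F(iy)|\le\frac{C\ell^{n+1}}{1+\ell|y|}.$$
By Plancherel's theorem, $\|\lambda^{n+1}\mu\|_{L^2}\le C\ell^{n+1/2}$. The Cauchy–Schwarz inequality yields
$$\int_\ell^\infty\lambda^n|\mu(\lambda)|\,d\lambda\le\|\lambda^{n+1}\mu\|_{L^2}\Big(\int_\ell^\infty\lambda^{-2}d\lambda\Big)^{1/2}\le C\ell^n. \tag{11}$$

**Realizing the profile.** Let
$$r_2(y)=(\eta/\ell)^n\int_\ell^\infty\cos\big(y\sqrt{2\lambda/\eta}\big)\,\mu(\lambda)\,d\lambda.$$
Since $2\lambda/\eta\ge1$ on the domain of integration, (11) gives $\|r_2\|_{2n}\le C$. Moreover,
$$\mathbb E[r_2(B_t)]=(\eta/\ell)^nF(t/\eta).$$
The samples $y_k=\mathbb E[r_2(B_{k\eta})]$ vanish for $0\le k\le K$. For $k>K$ and small $\eta$, they satisfy $|y_k|\le e^{-\ell K}\le\eta^{2n}$.

We cancel these remaining samples with the deterministic coordinate. Choose a smooth $\chi$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$, and put
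$$r_1(y)=-\sum_{k>K}y_k\,\chi(y/\eta-k).$$
The summands have disjoint supports, so $\|r_1\|_{2n}\le C$ and $\|r_1\|_0\le C\eta^{2n}$. For a small constant $c_0$, the reward $r(x)=c_0(r_1(x_1)+r_2(x_2))$ satisfies Lip$(n)$ and the first part of (10).

**Its value.** We have
$$f^*(0)=c_0\,\eta\,(\eta/\ell)^n\int_0^\infty e^{-\beta\eta t}F(t)\,dt+O(\eta^{2n}).$$
The function $F$ is nonnegative on $[0,1]$. By (9), it is at least $\frac29e^{-14}$ on $[1/\ell,2/\ell]$. Also $\int_1^\infty|F|\le e^{-\ell}/\ell$. The integral is therefore at least $c/\ell$ for small $\eta$, which proves (10). ∎

#### 5.4.2 Proof of the upper bound

Take two instances, each with a starting state, that produce the same sampled sequence. Let $G=g^{(1)}-g^{(2)}$ be the difference of their expected rewards. We show that
$$\int_0^\infty e^{-\beta t}|G(t)|\,dt\le C(\eta/\ell)^{n+1}. \tag{12}$$
The rule that returns the value of any instance consistent with the sequence then has the required error.

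We need the following lemma, proved in Section 5.4.3.

**Lemma 3.** *Let $F=p+H$, where $p$ is a polynomial of degree less than $n$, and $H$ is holomorphic on $\{\mathrm{Re}\,z>0\}$ with*
$$|H(z)|\le|z|^n\big(|z|/\mathrm{Re}\,z\big)^{d/2}.$$
*If $K$ is sufficiently large in terms of $(n,d)$, and $|F(k)|\le10^{-K}$ for $k=1,\dots,K$, then $\int_0^{\sqrt K}|F(t)|\,dt\le C\ell^{-n-1}$.*

**Times after $\eta\sqrt K$.** Since $G$ vanishes on the grid, $\Pi_{n+3}G=0$. Thus Lemma 2 bounds $|G|$ itself. Use $j=1$ on $[\eta\sqrt K,\sqrt\eta]$ and $j=2$ on $[\sqrt\eta,\infty)$, where the latter is allowed because $n\ge3$. This gives
$$\int_{\eta\sqrt K}^\infty e^{-\beta t}|G|\,dt\le C\big(\eta^{n+3/2}+\eta^{n+1}K^{-1/4}+\eta^{n+2}+\eta^{n+5/4}\big)\le C(\eta/\ell)^{n+1}. \tag{13}$$

**The initial interval.** Consider either instance, with starting state $x$, and put $T=K\eta$. Let $h=\mathcal A^{n-1}r$, so that $\|h\|_2\le C$. Mollify $h$ with an even kernel at scale $\rho=T^{2/3}$. The result $h_\rho$ satisfies
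$$\|h-h_\rho\|_0\le C\rho^2,\qquad\|\mathcal Ah_\rho\|_0\le C,\qquad\|\mathcal Ah_\rho\|_1\le C/\rho.$$
Set $q(t)=Q_t\mathcal Ah_\rho(x)$. By Dynkin's formula and (4), for $t\le T$,
$$\partial_t^{n-1}g_x(t)=P_th(x)=h_\rho(x)+\int_0^tq(v)\,dv+O(\rho^2+T^2/\rho).$$
The remainder is $O(T^{4/3})$. Integrating $n-1$ times shows that, on $[0,T]$, the function $g_x(t)$ equals a polynomial of degree less than $n$ plus
$$t^n\int_0^1\frac{(1-v)^{n-1}}{(n-1)!}\,q(vt)\,dv+O(T^{n+1/3}).$$
Formula (7) extends $q$ holomorphically to $\{\mathrm{Re}\,z>0\}$. Taking absolute values in that formula gives $|q(z)|\le C(|z|/\mathrm{Re}\,z)^{d/2}$.

Now subtract the two instances and rescale time. For a sufficiently large constant $C_2$,
$$\frac{G(\eta t)}{C_2\eta^n}=F(t)+O\big(K^{n+1}\eta^{1/3}\big)\qquad(0<t\le K),$$
where $F$ has the form required in Lemma 3. Since $\eta^{1/3}\le e^{-10K/3}$ and $e^{10/3}>10$, the remainder is at most $10^{-K}$ for large $K$. As $G(k\eta)=0$, Lemma 3 applies and gives
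$$\int_0^{\eta\sqrt K}|G|\,dt\le C\eta^{n+1}\big(\ell^{-n-1}+\sqrt K\,10^{-K}\big).$$
Together with (13), this proves (12). ∎

#### 5.4.3 Proof of Lemma 3

Let $\nu=n+d$ and $\Omega=\{\mathrm{Re}\,z\ge1/\ell\}$. On $\Omega$ we have $\ell|z|\ge1$ and $|H(z)|\le\ell^{-n}(\ell|z|)^\nu$. Hence $\Phi(z)=F(z)/(\ell z)^\nu$ is bounded there. Put $M=\sup_\Omega|\Phi|$.

**Dividing by the Blaschke product.** For $1\le k\le K$, the multinomial theorem gives
$$\frac1{|W'(k)|}=k\,\frac{(K+k)!}{k!\,k!\,(K-k)!}\le K\,9^K.$$
The residues $c_k=\Phi(k)/W'(k)$ therefore satisfy $\delta:=\sum_k|c_k|\le K^2(9/10)^K$.

The function
$$\frac{\Phi(z)}{W(z)}-\sum_{k=1}^K\frac{c_k}{z-k}$$
has only removable singularities in $\Omega$. It is bounded there, because $|W|\to1$ at infinity. By (9), its modulus on the boundary line is at most $e^6M+2\delta$. The Phragmén–Lindelöf principle extends this bound to $\Omega$.

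For real $t>0$ we have $|W(t)/(t-k)|\le1/(t+k)\le1$. Consequently $|\Phi(t)|\le e^6M|W(t)|+3\delta$ for $t\ge1/\ell$. Using (9) again, for large $K$,
$$|F(t)|\le e^6M(\ell t)^\nu e^{-\ell t/2}+K^{-1}\qquad(1/\ell\le t\le\sqrt K). \tag{14}$$

**Bounding $M$.** Let $R\ge1$ be a constant, and put $t_j=jR/\ell$ for $j=1,\dots,n$. These points lie in the range of (14) when $K$ is large. Since $|H(t_j)|\le t_j^n$,
$$p_*:=\max_j|p(t_j)|\le CR^\nu e^{-R/2}M+C_R\,\ell^{-n}.$$
Lagrange interpolation at the points $t_j$ gives $|p(z)|\le Cp_*(1+\ell|z|)^{n-1}$ for all complex $z$. In both bounds, $C$ does not depend on $R$. It follows that
$$M\le\ell^{-n}+Cp_*\le CR^\nu e^{-R/2}M+C_R\,\ell^{-n}.$$
Choose $R$ so that $CR^\nu e^{-R/2}\le\frac12$. Then $M+p_*\le C\ell^{-n}$.

In particular, $|F|\le C\ell^{-n}$ on $(0,1/\ell]$. Integrating this bound and (14) gives
$$\int_0^{\sqrt K}|F|\,dt\le C\ell^{-n-1}+K^{-1/2}\le C\ell^{-n-1}.\qquad∎$$

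### 5.5 Proof of Proposition 2

We have $\|r\|_{2n}\le1$, and the value functions are $r/(\beta+a\xi^2/2)$. At zero they differ by at least $c\,\xi^{-2n-2}\asymp(\eta/\log(1/\eta))^{n+1}$.

The observations are functions of $\xi X_{k\eta}$ modulo $2\pi$. The increments of this sequence are independent wrapped Gaussians with variance parameter $a\xi^2\eta$. By its Fourier series, each increment law is within total variation distance
$$\sum_{j\ge1}e^{-j^2\xi^2\eta/2}\le2\eta^{\kappa+1}$$
of the uniform law. The two laws of the full data are therefore within distance $4\eta$.

An estimate with error less than half the gap identifies $a$. Every test between the two instances errs with probability at least $(1-4\eta)/2\ge1/3$ under one of them. ∎

## 6 Discussion and future work

Under the assumption that gives order $n$ in [MZ24], the sampled dynamics determine the value function to order exactly $2n-1$. The expected rewards alone determine it to order $n+1$, up to an iterated logarithm. The difference arises near time zero, where rewards of spatial wavelength about $\sqrt\eta$ are averaged out within a single step. We close with two questions.

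- Theorems 1–3 concern exact population quantities. The estimator in Section 3.2 uses spatial derivatives of conditional expectations, and we have not analyzed its sample complexity. How many transitions are needed before it outperforms $f^{(m)}_{\rm Bel}$?
- Lemma 1 uses the Gaussian form of the frozen process, and the recursion (6) uses time homogeneity and linearity. It would be interesting to find the optimal orders for jump processes and for Hamilton–Jacobi–Bellman equations.
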